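# Ball convergence of a ninth order Newton-type method under a bound on the derivative: the exact three-constant radius in Hilbert and $C(K)$ spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and George proved the local convergence of a ninth order Newton-type method from three constants of the normalized first derivative: a center-Lipschitz constant $L_0$, a Lipschitz constant $L$ and a norm bound $M$. For all $L\ge L_0>0$ and $M\ge1$, we find the largest radius that these constants guarantee in real Hilbert spaces and real $C(K)$ spaces. This radius is valid in every real space of numerical index one, but for some values of the constants it fails in a normed plane. For arbitrary real Banach spaces we give a radius that is at least $4/5$ of the best one valid in all of them. It is optimal when $M\ge M^*$, where $M^*$ is an explicit threshold between $1.34$ and $1.4$. When $M<M^*$, it exceeds every radius that $L_0$ and $L$ alone can guarantee.

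*Mathematics Subject Classification:* 65J15, 47J25, 49M15.

*Keywords:* local convergence, optimal radius, bounded Fréchet derivative, Hilbert space, numerical index.

## 1. Introduction

Let $X\neq\{0\}$ and $Y$ be real Banach spaces, let $D\subseteq X$ be convex, and let $F:D\to Y$ be Fréchet-differentiable. A local convergence theorem specifies a ball around a solution $x^*$ of

$$F(x)=0 \tag{1.1}$$

from which an iterative method converges to $x^*$. We look for the largest such ball for the method

$$\begin{aligned} y_n&=x_n-F'(x_n)^{-1}F(x_n), & z_n&=y_n-F'(x_n)^{-1}F(y_n),\\ w_n&=z_n-F'(z_n)^{-1}F(z_n), & x_{n+1}&=w_n-F'(z_n)^{-1}F(w_n). \end{aligned}\tag{1.2}$$

Argyros and George [1, Theorem 2.1], who attribute (1.2) to Liao, Li, Wu and Hou, assume that for all $x,y\in D$

$$F(x^*)=0,\qquad F'(x^*)^{-1}\in L(Y,X),\tag{1.3}$$

$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le L_0\|x-x^*\|,\tag{1.4}$$

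$$\|F'(x^*)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|,\tag{1.5}$$

$$\|F'(x^*)^{-1}F'(x)\|\le M.\tag{1.6}$$

Two primes in (1.5) are missing from their statement, but are present in their proof. Necessarily $M\ge1$. We may take $0<L_0\le L$, since (1.5) implies (1.4) with the constant $L$. The radius $r_{AG}$ of [1] is the root in $(0,1/L_0)$ of

$$\Big(1+\frac{M}{1-L_0t}\Big)\frac{Lt}{2(1-L_0t)}=1,\tag{1.7}$$

because their function $g_4$ is the cube of the left side.

One step of (1.2) consists of two steps of Traub's third order method [10], so results on that method also apply. Magreñán and Argyros [6] give a local analysis with Lipschitz and center-Lipschitz constants. Argyros and George [2] refine such results by restricting the region on which the constants are computed. Saxena and Jaiswal [9, Theorem 5.2] use a center condition alone, which in the case (1.4) gives the radius $1/(3L_0)$.

For Newton's method, optimal radii are known under Lipschitz and majorant conditions [4, 7, 11, 12]. Exact worst-case results for several classes of functions of one variable appear in [8]. We know of no earlier optimal radius that takes (1.6) into account. Indeed, [1, Remark 2.2] treats (1.6) as dispensable, since (1.4) gives $M=2$ on the relevant ball.

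Yet (1.6) can carry information that (1.4) and (1.5) do not. For a motivating example, let $X=Y=\mathbb R^j$ with the Euclidean norm, let $Q$ be an orthogonal matrix, and let $\psi$ apply $\arctan$ to each coordinate. The operator

$$F(x)=Q^T\psi(Q\psi(x))\tag{1.8}$$

admits $L_0=1$, $L=4/3$ and $M=1$. Here $r_{AG}\approx0.368$, and no theorem using only these $L_0$ and $L$ can give more than about $0.518$. We obtain about $0.558$, which is optimal for the three constants.

We construct explicit radii

$$r_{AG}<R_*\le R_B\le R,$$

where the benchmark $R_*$ does not involve $M$, and prove the following under (1.3)–(1.6).

1. The radius $R$ is valid in Hilbert spaces and in spaces of numerical index one. For every triple $(L_0,L,M)$ it is optimal in each Hilbert space and each $C(K)$ space.
2. The radius $R_B$ is valid in all Banach spaces. It exceeds $R_*$ for exactly those triples for which some larger radius than $R_*$ is valid in all Banach spaces.
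3. For some triples, $R$ is not valid in the plane with the hexagonal norm.

The Hilbert case is the main step. It uses values of $F$ away from the segments joining $x^*$ to the iterates. We do not determine the best radius valid in all Banach spaces when $M<M^*$, but we show that it lies in $[R_B,R]$.

Section 2 contains the convergence theorem, Section 3 the results on optimality, and Section 4 the examples.

## 2. Local convergence analysis

We begin with the scalar functions that determine the radii. Put

$$\ell=L/L_0\ge1,\qquad \mu=M-1\ge0,\qquad a_+=\max\{a,0\}.$$

For $t\in[0,1)$ and $u\ge0$ define

$$\begin{aligned} k_*(t,u)&=\frac{t+u}{1-t},\\ k_B(t,u)&=\min\Big\{k_*(t,u),\ u+\frac{Mt}{1-t}\Big\}=k_*(t,u)-\frac{t(u-\mu)_+}{1-t},\\ k_N(t,u)&=\min\Big\{k_*(t,u),\ \frac{t+\mu}{1-t}\Big\}=k_*(t,u)-\frac{(u-\mu)_+}{1-t},\\ k_H(t,u)&=\min\Big\{k_*(t,u),\ \max\Big\{1,\frac{t+\mu}{1-t}\Big\}\Big\}. \end{aligned}\tag{2.1}$$

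Each of these functions is continuous, nondecreasing in both variables, and at least $t/(1-t)$. Let $k$ be any one of them, and set

$$g_1(t)=\int_0^1\min\Big\{k(t,\theta t),\ \frac{\ell t(1-\theta)}{1-t}\Big\}\,d\theta,\qquad g_2(t)=g_1(t)\int_0^1k\big(t,\theta tg_1(t)\big)\,d\theta.\tag{2.2}$$

The first integrand is nondecreasing in $t$. For $1-1/\ell<\theta<1$ it equals $\ell t(1-\theta)/(1-t)$, which is strictly increasing. Hence $g_1$ and $g_2$ are continuous and strictly increasing. They vanish at $0$, and

$$g_1(t)\ge\frac{t}{2(1-t)},\qquad g_2(t)\ge\frac{t^2}{2(1-t)^2}.$$

Thus $g_2(t)=1$ has a unique root $\rho$, and $0<\rho\le2-\sqrt2$.

If $g_1(t)\ge1$, then the second integral in (2.2) is at least $\int_0^1k(t,\theta t)\,d\theta\ge g_1(t)$, so $g_2(t)\ge1$. Therefore $g_1<1$ on $[0,\rho)$. On this interval define

$$g_3(t)=g_1\big(tg_2(t)\big)g_2(t),\qquad g_4(t)=g_2\big(tg_2(t)\big)g_2(t).$$

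All four functions are increasing, and

$$0\le g_i(t)<1\qquad(0\le t<\rho,\ i=1,2,3,4).\tag{2.3}$$

Since $k\le k_*$, we also have

$$g_1(t)\le\frac{3t}{2(1-t)},\qquad g_2(t)\le\frac{3t}{2(1-t)}\,g_1(t)\qquad(0\le t\le\rho).\tag{2.4}$$

Write $\rho_*,\rho_B,\rho_N,\rho_H$ for the roots belonging to the four choices of $k$. From $k_N\le k_B\le k_*$ we get $\rho_*\le\rho_B\le\rho_N$.

Put $\bar t=(2-M)/2$. The functions $k_H$ and $k_N$ agree for $t\ge\bar t$. If $\bar t>0$, both are at most $1$ at $t=\bar t$, so $g_2(\bar t)\le1$ for both. In every case, therefore,

$$\rho_H=\rho_N\ge\frac{2-M}{2}.\tag{2.5}$$

Define

$$R_*=\frac{\rho_*}{L_0},\qquad R_B=\frac{\rho_B}{L_0},\qquad R=\frac{\rho_N}{L_0}=\frac{\rho_H}{L_0}.\tag{2.6}$$

We write $U(v,r)$ and $\overline U(v,r)$ for open and closed balls. The space $X$ has *numerical index one* if every bounded linear operator $T$ on $X$ satisfies

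$$\|T\|=\sup\{|\lambda(Tv)|:\ v\in X,\ \lambda\in X^*,\ \|v\|=\|\lambda\|=\lambda(v)=1\}.\tag{2.7}$$

The spaces $C(K)$, with $K$ compact Hausdorff, and the $L^1$ spaces have this property [3, 5]. In particular, so does $\mathbb R^j$ with the maximum norm or the sum norm.

**Theorem 2.1.** *Suppose that (1.3)–(1.6) hold and that $U(x^*,r)\subseteq D$, where $r>0$. Assume one of the following:*

- **(B)** *$X$ is any Banach space, $k=k_B$ and $r\le R_B$;*
- **(N)** *$X$ has numerical index one, $k=k_N$ and $r\le R$;*
- **(H)** *$X$ is a Hilbert space, $k=k_H$ and $r\le R$.*

*Then for every $x_0\in U(x^*,r)$ method (1.2) is well defined, all its iterates lie in $U(x^*,r)$, and $x_n\to x^*$. With $t_n=L_0\|x_n-x^*\|$, we have*

$$\|y_n-x^*\|\le g_1(t_n)\|x_n-x^*\|,\tag{2.8}$$

$$\|z_n-x^*\|\le g_2(t_n)\|x_n-x^*\|,\tag{2.9}$$

$$\|w_n-x^*\|\le g_3(t_n)\|x_n-x^*\|,\tag{2.10}$$

$$\|x_{n+1}-x^*\|\le g_4(t_n)\|x_n-x^*\|.\tag{2.11}$$

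*The order of convergence is at least nine:*

$$\|x_{n+1}-x^*\|\le\Big(\frac{3L_0}{2(1-t_0)}\Big)^8\|x_n-x^*\|^9.\tag{2.12}$$

*Finally, $x^*$ is the only zero of $F$ in $D\cap U(x^*,2/L_0)$.*

*Proof.* **Step 1. Normalization.** Replace $F$ by the operator $v\mapsto L_0F'(x^*)^{-1}F(x^*+v/L_0)$. This replaces each iterate $x$ by $L_0(x-x^*)$. So we may assume that $Y=X$, $x^*=0$, $F'(0)=I$, $L_0=1$ and $L=\ell$. Integration of (1.4) and (1.6) gives

$$\|F(p)-p\|\le\tfrac12\|p\|^2,\qquad\|F(p)-F(q)\|\le M\|p-q\|\qquad(p,q\in D).\tag{2.13}$$

The first inequality shows that $F(p)\ne0$ for $0<\|p\|<2$, which is the uniqueness assertion.

Fix $x$ with $0<t=\|x\|<r$, and put $A=F'(x)$. Since $\|A-I\|\le t<1$, the operator $A$ is invertible, and

$$\|A^{-1}\|\le\frac1{1-t},\qquad\|A^{-1}-I\|\le\frac t{1-t}.$$

In Steps 2 and 3 we prove that

$$\|y-A^{-1}F(y)\|\le\int_0^sk(t,u)\,du\qquad\text{whenever }s=\|y\|\le t.\tag{2.14}$$

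We may assume $s>0$. With $B_u=F'(uy/s)$ for $0\le u\le s$, we have

$$A^{-1}F(y)-y=\int_0^s(A^{-1}B_u-I)\frac ys\,du,\qquad\|A^{-1}B_u-I\|\le\frac{\|B_u-A\|}{1-t}\le k_*(t,u).\tag{2.15}$$

**Step 2. Cases (B) and (N).** The identity

$$A^{-1}B_u-I=(B_u-I)+(A^{-1}-I)B_u$$

gives $\|A^{-1}B_u-I\|\le u+Mt/(1-t)$. Together with (2.15), this proves (2.14) in case (B).

In case (N), take $v$ and $\lambda$ as in (2.7). Conditions (1.4) and (1.6) give

$$1-u\le\lambda(B_uv)\le1+\min\{u,\mu\},\qquad1-t\le\lambda(Av)\le1+\min\{t,\mu\}.$$

Since $u\le t$, we have $u+\min\{t,\mu\}\le t+\min\{u,\mu\}$. Hence $\|B_u-A\|\le t+\min\{u,\mu\}$ by (2.7), and (2.14) follows from (2.15).

**Step 3. Case (H).** Put $\bar\mu=\max\{\mu,1-2t\}$ and $\bar M=1+\bar\mu\ge M$. Then

$$k_H(t,u)=\frac{t+\min\{u,\bar\mu\}}{1-t},\qquad t+\bar\mu\ge1-t.\tag{2.16}$$

If $s\le\bar\mu$, then (2.15) already gives (2.14). Suppose that $s>\bar\mu$, and set

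$$\alpha=\frac{\bar M}{1+s}\in(0,1),\qquad m=\bar Ms-\frac{\bar\mu^2}2=\int_0^s\big(1+\min\{u,\bar\mu\}\big)\,du,\qquad b=m-\alpha s>0.$$

We first show that

$$\|F(y)-\alpha y\|\le b.\tag{2.17}$$

Let $e$ be a unit vector, put $d=\|y+e\|$, and let $p$ be the point of $\overline U(-e,\bar M)$ nearest to $y$. This ball contains $0$, and the projection onto it is nonexpansive. Thus $\|p\|\le s$, so $p\in D$. Moreover,

$$\|p+e\|=\min\{d,\bar M\},\qquad\|y-p\|=(d-\bar M)_+.$$

By (2.13),

$$\begin{aligned}\langle F(y),e\rangle&\le\langle p,e\rangle+\tfrac12\|p\|^2+\bar M\|y-p\|\\&=\tfrac12\|p+e\|^2+\bar M\|y-p\|-\tfrac12=h(d^2)-\tfrac12,\end{aligned}$$

where

$$h(w)=\begin{cases}w/2,&0\le w\le\bar M^2,\\ \bar M\sqrt w-\bar M^2/2,&w\ge\bar M^2.\end{cases}$$

The function $h$ is concave and continuously differentiable. At $\bar w=(1+s)^2>\bar M^2$ we have

$$h(\bar w)-\tfrac12=m,\qquad h'(\bar w)=\tfrac\alpha2,\qquad d^2-\bar w=2(\langle y,e\rangle-s).$$

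Bounding $h$ by its tangent at $\bar w$ gives $\langle F(y),e\rangle\le m+\alpha(\langle y,e\rangle-s)$. In other words, $\langle F(y)-\alpha y,e\rangle\le b$. Since $e$ is arbitrary, (2.17) holds.

Now put $v=A^{-1}F(y)$ and $V=\|v\|$. We have $\|v-F(y)\|=\|(I-A)v\|\le tV$, so (2.17) gives

$$\|v-\alpha y\|\le b+tV.$$

In particular $V\le m+tV$, that is, $V\le V_0:=m/(1-t)$. The identity

$$\|v-\alpha y\|^2=\alpha\|v-y\|^2+(1-\alpha)V^2-\alpha(1-\alpha)s^2$$

now yields

$$\alpha\|v-y\|^2\le P(V):=(b+tV)^2-(1-\alpha)V^2+\alpha(1-\alpha)s^2.\tag{2.18}$$

Since $b+tV_0=V_0-\alpha s$, we have $P(V_0)=\alpha(V_0-s)^2$.

We claim that $P$ is nondecreasing on $[0,V_0]$. Its derivative is affine and $P'(0)=2tb>0$, so it suffices to check that $P'(V_0)\ge0$. From $s\le t$ and (2.16) we get $(1-t)s\le t(t+\bar\mu)$. Consequently,

$$\begin{aligned}\frac{1+s}2P'(V_0)&=\big(t+\bar\mu-(1-t)s\big)V_0-t\bar Ms\\&\ge(t+\bar\mu)m-t\bar Ms\\&=\bar\mu\Big(\bar Ms-\frac{(t+\bar\mu)\bar\mu}2\Big)\ge0,\end{aligned}$$

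where the last inequality uses $s>\bar\mu$ and $t+\bar\mu<\bar M$. This proves the claim. By (2.18),

$$\|v-y\|\le V_0-s=\int_0^s\frac{t+\min\{u,\bar\mu\}}{1-t}\,du,$$

which is (2.14).

**Step 4. The Newton substep.** On $[0,t]$ the function $k(t,\cdot)$ is nondecreasing and starts at $t/(1-t)$. The function $u\mapsto\ell(t-u)/(1-t)$ decreases from $\ell t/(1-t)$ to $0$. Hence the two meet at a point $a\in[0,t]$. For $q=ax/t$ we have

$$x-A^{-1}F(x)=\big(q-A^{-1}F(q)\big)+A^{-1}\int_a^t\big(A-F'(ux/t)\big)\frac xt\,du.$$

Apply (2.14) to the first term and (1.5) to the second. This gives

$$\|x-A^{-1}F(x)\|\le\int_0^ak(t,u)\,du+\int_a^t\frac{\ell(t-u)}{1-t}\,du=tg_1(t).\tag{2.19}$$

**Step 5. Induction.** If an iterate equals $0$, then so do all later ones, and the estimates for them are trivial. Suppose that $0<t_n<r$. By (2.19) and (2.3), $\|y_n\|\le t_ng_1(t_n)<t_n$. Then (2.14) gives

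$$\|z_n\|\le\int_0^{t_ng_1(t_n)}k(t_n,u)\,du=t_ng_2(t_n)<t_n.$$

The same argument with $z_n$ in place of $x_n$ gives

$$\|w_n\|\le\|z_n\|g_1(\|z_n\|),\qquad\|x_{n+1}\|\le\|z_n\|g_2(\|z_n\|).$$

By monotonicity, (2.8)–(2.11) hold and all iterates stay in $U(0,r)$. Also $t_{n+1}\le g_4(t_0)t_n$ with $g_4(t_0)<1$, so $x_n\to0$.

Finally, put $c=3/(2(1-t_0))$. By (2.4), $g_2(t)\le c^2t^2$ on $[0,t_0]$. Hence $g_4(t)\le c^2t^2g_2(t)^3\le c^8t^8$ there, which proves (2.12). $\square$

**Remark 2.2.**

(1) For convergence and the error bounds, (1.4)–(1.6) are needed only on $U(x^*,r)$. The constants may therefore be computed on a restricted region, as in [2]. The use of the center condition for the frozen substep, as in (2.15), already occurs in [9]. The gain from $M$ comes from Steps 2 and 3.

(2) The radii are easy to compute. Put

$$\tau=\frac t{1-t},\qquad\kappa=\frac{3\ell-1}{2(\ell+1)}\in\Big[\frac12,\frac32\Big).$$

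For $k=k_*$, the point $a$ of Step 4 is $(\kappa-\frac12)t$, and

$$g_1(t)=\kappa\tau,\qquad g_2(t)=\kappa\tau^2\Big(1+\frac{\kappa\tau}2\Big).\tag{2.20}$$

For $k=k_N$, evaluation of (2.2) shows that $L_0R$ is the root $t\in(0,1)$ of

$$2ts+s^2-(s-\mu)_+^2=2t(1-t),\qquad s=\frac{\kappa t^2-\frac{\ell+1}{2\ell}\big((\kappa-\frac12)t-\mu\big)_+^2}{1-t}.$$

When $M=1$, we have $k_N=\tau$ and $g_2(t)=(1-\frac1{2\ell})\tau^2$, so

$$R=\frac1{L_0\big(1+\sqrt{1-L_0/(2L)}\big)}.\tag{2.21}$$

When $M=1$ and $k=k_B$, we have

$$g_1(t)=\tau\Big(\frac\ell2-\frac{(\ell-1)^2}{2(\ell+1-t)}\Big),\qquad g_2(t)=g_1(t)\Big(\tau+\frac{tg_1(t)}2\Big).\tag{2.22}$$

(3) We always have $r_{AG}<R_*$. Indeed, at $t=\rho_*<4/5$, relations (2.2) and (2.4) give

$$1=g_2(t)\le\frac{3t}{2(1-t)}\cdot\frac{\ell t}{2(1-t)}<\Big(1+\frac M{1-t}\Big)\frac{\ell t}{2(1-t)}.$$

So the increasing left side of (1.7) exceeds $1$ at $R_*$.

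(4) An operator estimate like those of Step 2 cannot replace Step 3. In the Euclidean plane take $M=1$, $t\ge1/2$ and $A=(1-t)I$, and let $B$ be a rotation with $\|B-I\|=u\in(0,t]$. Both operators have norm at most $M$, but

$$\|A^{-1}B-I\|=\frac{\sqrt{t^2+(1-t)u^2}}{1-t}>k_H(t,u).$$

## 3. Optimality of the radii

Following the standard approach for Newton's method [4, 11, 12], we bound the radius from above by a scalar function with a periodic orbit.

**Theorem 3.1.** *Let $X\ne\{0\}$ be a Hilbert space, a space $C(K)$, or $\mathbb R^j$ with the sum norm. Let $L\ge L_0>0$ and $M\ge1$. There are an operator $F:X\to X$ satisfying (1.3)–(1.6) on $D=X$ and a point $x_0$ with $\|x_0-x^*\|=R$ for which method (1.2) gives $x_n=x_0$ for all $n$. Hence $R$ is the largest radius that (1.3)–(1.6) guarantee in $X$.*

*Proof.* By scaling we may assume $L_0=1$. Let $k=k_N$, so that $R=\rho$. Define $f:\mathbb R\to\mathbb R$ by

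$$f(0)=0,\qquad f'(u)=\min\{1+|u|,\ M,\ 1-\rho+\ell|u-\rho|\}.\tag{3.1}$$

The function $f'$ is $\ell$-Lipschitz, and $0<f'\le M$. Each of the three entries in (3.1) is at least $1-|u|$, so $|f'(u)-1|\le|u|$. Thus $f$ satisfies (1.3)–(1.6) with $x^*=0$.

We have $f'(\rho)=1-\rho$. For $0\le u\le\rho$,

$$\frac{f'(u)}{1-\rho}-1=\min\Big\{k_N(\rho,u),\ \frac{\ell(\rho-u)}{1-\rho}\Big\},\qquad\frac{f'(-u)}{1-\rho}-1=k_N(\rho,u).$$

Start at $x_0=\rho$. Integrating the first identity gives $y_0=-\rho g_1(\rho)\in[-\rho,0)$. Integrating the second gives

$$z_0=\int_0^{\rho g_1(\rho)}k_N(\rho,u)\,du=\rho g_2(\rho)=\rho.$$

Therefore $w_0=y_0$ and $x_1=x_0$.

In $C(K)$, take $F(x)=f\circ x$ and let $x_0$ be the constant function $\rho$. The derivative $F'(x)$ is multiplication by $f'\circ x$, so (1.3)–(1.6) hold.

In the other cases write $X=\mathbb R\oplus Z$, as an orthogonal sum or an $\ell_1$-sum respectively. Take $F(\xi,\zeta)=(f(\xi),\zeta)$ and $x_0=(\rho,0)$. The derivative is $\operatorname{diag}(f'(\xi),I)$, and (1.3)–(1.6) hold again. In each case the iteration reduces to the scalar one. $\square$

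We next decide when (1.6) helps in general Banach spaces. Call $r$ *universal* for $(L_0,L,M)$ if, whenever (1.3)–(1.6) hold in any Banach spaces with $U(x^*,r)\subseteq D$, method (1.2) is well defined and converges to $x^*$ from every point of $U(x^*,r)$. Let $R_{\rm univ}$ be the supremum of the universal radii. Define the threshold

$$M^*=1-\rho_*+\sqrt{\rho_*(2-\rho_*)},$$

which depends only on $L/L_0$.

**Theorem 3.2.** *For all $L\ge L_0>0$ and $M\ge1$,*

$$R_*\le R_B\le R_{\rm univ}\le R\le\tfrac54R_*,\qquad\frac3{\sqrt5}\le M^*<\frac75.$$

*Moreover:*

*(a) if $M\ge M^*$, then $R_*=R_B=R_{\rm univ}=R$;*

*(b) if $M<M^*$, then $R_B>R_*$.*

*Proof.* Theorems 2.1 and 3.1 give $R_B\le R_{\rm univ}\le R$, and $R_*\le R_B$ was noted in Section 2.

Put $\tau_*=\rho_*/(1-\rho_*)$. By (2.20),

$$\kappa\tau_*^2\Big(1+\frac{\kappa\tau_*}2\Big)=1.\tag{3.2}$$

The solution $\tau_*$ decreases as $\kappa$ increases. It equals $\sqrt5-1$ for $\kappa=1/2$ and $2/3$ for $\kappa=3/2$. Thus $\tau_*>2/3$ and $1/\sqrt5\le1-\rho_*<3/5$. The function $v+\sqrt{1-v^2}$ increases on $[0,1/\sqrt2]$, and this gives the bounds on $M^*$.

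Let $c=1-1/(2\ell)$. The radius $R$ is nonincreasing in $M$, so (2.21) gives $1/\rho_N\ge1+\sqrt c$. We have $\kappa\le3c/2$, and $\kappa\tau_*\le1$ by (2.3) and (2.20). Hence (3.2) gives $1\le\frac94c\tau_*^2$, and

$$\frac1{\rho_*}=1+\frac1{\tau_*}\le1+\frac32\sqrt c\le\frac54\big(1+\sqrt c\big)\le\frac5{4\rho_N}.$$

This proves $R\le\frac54R_*$.

Now let $\sigma=\kappa\tau_*\rho_*$, which is the value of $\rho_*g_1(\rho_*)$ for $k=k_*$. Equation (3.2) says that

$$\int_0^\sigma k_*(\rho_*,u)\,du=\rho_*.$$

Equivalently, $(\sigma+\rho_*)^2=\rho_*(2-\rho_*)$. Thus $M^*=1+\sigma$.

(a) Suppose that $\mu\ge\sigma$. Then $k_N(\rho_*,u)=k_*(\rho_*,u)$ for $u\le\sigma$. For $k_*$ and $t=\rho_*$, the meeting point of Step 4 satisfies

$$a=\big(\kappa-\tfrac12\big)\rho_*\le\tfrac23\kappa\rho_*\le\sigma.$$

So $a$ is also the meeting point for $k_N$. By the equality in (2.19), both choices of $k$ give $\rho_*g_1(\rho_*)=\sigma$. Both therefore give $g_2(\rho_*)=1$, and $\rho_N=\rho_*$.

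(b) Suppose that $\mu<\sigma$, and take $k=k_B$. Then $\rho_*g_1(\rho_*)\le\sigma$, and (2.1) gives

$$\rho_*g_2(\rho_*)\le\int_0^\sigma k_B(\rho_*,u)\,du=\rho_*-\frac{\tau_*(\sigma-\mu)^2}2<\rho_*.$$

Hence $\rho_B>\rho_*$. $\square$

By part (a) and Theorem 3.1, conditions (1.3)–(1.5) alone cannot guarantee a radius larger than $R_*$, even on the real line. By part (b), Theorem 2.1 exceeds this limit in every Banach space as soon as $M<M^*$.

The last theorem shows that some restriction on the norm is needed for the radius $R$.

**Theorem 3.3.** *Let $X=Y=\mathbb R^2$ with the norm $\|(\xi,\eta)\|=\max\{|\xi|,|\eta|,|\xi-\eta|\}$. There are constants $L_0,L,M$ and an operator $F$ satisfying (1.3)–(1.6) with $U(x^*,R)\subseteq D$ such that, for some $x_0\in U(x^*,R)$, method (1.2) is well defined and does not converge to $x^*$. For these constants, $R_{\rm univ}<R$.*

*Proof.* Both coordinate projections have norm one. A diagonal matrix with entries $a,b\ge0$ is $\min\{a,b\}I$ plus $|a-b|$ times one of these projections. Hence its norm is $\max\{a,b\}$.

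On $D=U(0,1)$ define

$$F_0(\xi,\eta)=\big(\xi-\tfrac12\xi|\xi|,\ \eta\big).$$

Its derivative $\operatorname{diag}(1-|\xi|,1)$ is $1$-Lipschitz, has norm one, and satisfies $\|F_0'(x)-I\|\le\|x\|$.

For $t$ near $1/2$, put

$$x_0=(t,t),\qquad A_0=\operatorname{diag}\big(\tfrac56,\ 1-t\big),$$

$$y_0=x_0-A_0^{-1}F_0(x_0),\qquad z_0=y_0-A_0^{-1}F_0(y_0)=(\zeta_1,\zeta_2),$$

$$A_1=\operatorname{diag}\big(\tfrac12-\tfrac14|\zeta_1|,\ \tfrac12\big).$$

Then $F_0(\pm z_0)=\pm2A_1z_0$. At $t=1/2$ we find

$$y_0=\big(\tfrac1{20},-\tfrac12\big),\qquad z_0=\big(-\tfrac{17}{2000},\tfrac12\big),\qquad\|A_1-I\|=\tfrac12+\tfrac{17}{8000}<\tfrac12+\tfrac{17}{2000}=\|z_0\|.$$

Write $p_0=x_0$ and $p_1=z_0$. By continuity, we can fix $t<1/2$ such that $x_0,y_0,z_0,-z_0$ are distinct points of $D$ and

$$\|p_i\|>\tfrac25,\qquad\|A_i\|\le1,\qquad\|A_i-I\|\le\|p_i\|\qquad(i=0,1).\tag{3.3}$$

We now change the derivative at $p_i$ to $A_i$ by a standard logarithmic cutoff. Let $\beta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. With $|\cdot|$ the Euclidean norm, put

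$$\chi(v)=\beta\big(\gamma\log(|v|/\delta)\big),\qquad\chi(0)=1.$$

Given $\varepsilon>0$, choose $\gamma>0$ so small that $\|v\|\,\|\chi'(v)\|\le\varepsilon$ for all $v$. This choice is independent of $\delta$. Then choose $\delta>0$ so small that the sets $S_i=p_i+\operatorname{supp}\chi$ are disjoint, avoid $y_0$ and $-z_0$, and satisfy

$$S_i\subset D\cap U(p_i,\varepsilon)\cap\{x:\|x\|>2/5\}.$$

Define

$$F(x)=F_0(x)+\sum_{i=0}^1\chi(x-p_i)\big(A_i-F_0'(p_i)\big)(x-p_i).$$

Then $F=F_0$ near $0$ and at $x_0,y_0,\pm z_0$. Also $F'(p_i)=A_i$.

Let $x\in S_i$ and put

$$C=\chi(x-p_i)A_i+\big(1-\chi(x-p_i)\big)F_0'(p_i).$$

By (3.3), $\|C\|\le1$ and $\|C-I\|\le\|p_i\|$. Differentiation gives

$$\|F'(x)-C\|\le\|F_0'(x)-F_0'(p_i)\|+2\|x-p_i\|\,\|\chi'(x-p_i)\|\le3\varepsilon.$$

It follows that

$$\|F'(x)\|\le1+3\varepsilon,\qquad\|F'(x)-I\|\le\|x\|+4\varepsilon\le(1+10\varepsilon)\|x\|.$$

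Outside $S_0\cup S_1$ we have $F'=F_0'$. So (1.3), (1.4) and (1.6) hold with $x^*=0$ and $L_0=M=1+10\varepsilon$. Since $F-F_0$ is smooth with compact support, (1.5) holds for some finite $L\ge L_0$.

For small $\varepsilon$, whatever the value of $L$, inequality (2.5) gives

$$1>R\ge\frac{1-10\varepsilon}{2(1+10\varepsilon)}>t=\|x_0\|.$$

Started at $x_0$, method (1.2) produces $y_0$, $z_0$, $w_0=-z_0$ and $x_1=z_0$. After that its substeps alternate between $-z_0$ and $z_0$. Thus $x_n=z_0\ne0$ for all $n\ge1$. $\square$

**Remark 3.4.**

(a) Suppose that $L=L_0$. After normalization, the function (3.1) satisfies $f'(u)=\min\{1-u,M\}$ for $u\le\rho$. The computation in the proof of Theorem 3.1 then applies to every starting point $t\in(0,\rho)$, and gives $y_0=-tg_1(t)$ and $z_0=tg_2(t)$. So for this function the bounds (2.8)–(2.11) with $k=k_N$ are equalities for every $n$.

(b) The proofs treat each half of (1.2) separately. Hence all statements about radii also hold for Traub's method.

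(c) We also obtain the exact three-constant radius of Newton's method in the spaces of Theorem 3.1. It is $\rho_1/L_0$, where $g_1(\rho_1)=1$ for $k=k_N$. Since $\rho_1\ge\rho_N\ge\bar t$, the choice $k=k_H$ gives the same root. Convergence follows from (2.19), whose proof needs only $t<1$ and $\overline U(0,t)\subseteq D$. For optimality, take the odd function given on $[0,\infty)$ by (3.1) with $\rho_1$ in place of $\rho$. Newton's method for it interchanges $\rho_1$ and $-\rho_1$.

## 4. Numerical examples

The values below are rounded and come from (1.7) and (2.20)–(2.22).

**Example 4.1.** Consider the operator (1.8) on Euclidean $\mathbb R^j$, with $x^*=0$. Its derivative is

$$F'(x)=\big[Q^T\psi'(Q\psi(x))Q\big]\,\psi'(x).$$

We have

$$0<\arctan'u\le1,\qquad1-\arctan'u\le\frac{|u|}2,\qquad|\arctan''u|\le\frac{3\sqrt3}8<\frac23.$$

Hence each of the two factors of $F'(x)$ has norm at most $1$, lies within $\|x\|/2$ of $I$, and is $2/3$-Lipschitz in $x$. We may take $L_0=1$, $L=4/3$ and $M=1$, and case (H) applies.

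**Example 4.2.** Let $X=Y=C[0,1]$, $D=\overline U(0,1)$ and $x^*=0$. Write $\bar\varphi=\int_0^1\varphi(\theta)\,d\theta$, and let

$$F(\varphi)=\varphi-\tfrac1{24}(\varphi-\bar\varphi)^3.$$

Then

$$F'(\varphi)\xi=(1-c_\varphi)\xi+c_\varphi\bar\xi,\qquad c_\varphi=\tfrac18(\varphi-\bar\varphi)^2.$$

On $D$ we have $0\le c_\varphi\le\|\varphi\|^2/2$ and $\|c_{\varphi_1}-c_{\varphi_2}\|\le\|\varphi_1-\varphi_2\|$. We may take $L_0=1$, $L=2$ and $M=1$, and case (N) applies.

Table 1 lists the radii for these two examples and for the constants used in Examples 4.1 and 4.3 of [1]. In the last two rows $M>M^*$, so our three radii coincide.

**Table 1.** Radii of convergence.

| | $L_0$ | $L$ | $M$ | $r_{AG}$ | $R_*$ | $R_B$ | $R$ |
|---|---|---|---|---|---|---|---|
| Example 4.1 | $1$ | $4/3$ | $1$ | 0.368 | 0.518 | 0.537 | 0.558 |
| Example 4.2 | $1$ | $2$ | $1$ | 0.293 | 0.482 | 0.505 | 0.536 |
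| [1, Example 4.1] | $e-1$ | $e$ | $2$ | 0.149 | 0.292 | 0.292 | 0.292 |
| [1, Example 4.3] | $7.5$ | $15$ | $2$ | 0.0292 | 0.0642 | 0.0642 | 0.0642 |

**Example 4.3.** Table 2 shows the two extreme cases for $L_0=M=1$. Its second row shows that the factor $5/4$ in the inequality $R\le\frac54R_*$ cannot be reduced.

**Table 2.** Dependence on $L$ when $L_0=M=1$.

| | $r_{AG}$ | $R_*$ | $R_B$ | $R$ |
|---|---|---|---|---|
| $L=1$ | 0.423 | $1-1/\sqrt5\approx0.553$ | 0.570 | $2-\sqrt2\approx0.586$ |
| $L\to\infty$ | $0$ | $2/5$ | $(5-\sqrt{17})/2\approx0.438$ | $1/2$ |
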